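# Algorithm-Specific Regions of Disagreement Can Be Exponential in the VC Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Definitions

The setting is realizable PAC learning. A target $f$, from a concept space $\mathbb C$ of VC dimension at most $d\ge1$, labels $n$ i.i.d. examples drawn from a distribution $\mathcal D$ on $\mathcal X$. We write $er(h)=\mathbb P(h(X)\ne f(X))$. A learner may be randomized and may output classifiers outside $\mathbb C$. The letter $c$ and the $O(\cdot)$ notation stand for positive universal constants. We make the usual measurability assumptions, which are vacuous in Section 3, where $\mathcal X$ is finite.

For $n\ge d$, with probability at least $1-\delta$, all consistent classifiers in $\mathbb C$ have error

$$O\left(\frac{d\ln(2n/d)+\ln(2/\delta)}{n}\right) \tag{1}$$

(Vapnik, 1982). Hanneke (2009) replaced $\ln(2n/d)$ by the logarithm of the disagreement coefficient. He also proposed tailoring the coefficient to the algorithm: if the output usually falls in a set $\mathbb C_f$, only disagreements within $\mathbb C_f$ need be counted. For the Closure algorithm on rectangles, this brings the coefficient down to $O(d)$. We ask how far the idea extends. *Does every concept space have an accurate learner whose own region of disagreement is small?*

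**Definition 1.** For a set $V$ of classifiers, $DIS(V)$ is the set of points on which two of its members differ. Fix a learner $\mathcal A$ and $\mathcal D,f,n,\delta$. An *envelope* is a set $\mathbb C_f\ni f$ of classifiers that contains the output of $\mathcal A$ with probability at least $1-\delta$. With $r_n=(d+\ln(1/\delta))/n$ and infima over envelopes, let

$$\rho(\mathcal A)=\inf_{\mathbb C_f}\mathbb P(DIS(\mathbb C_f)),\qquad \theta(\mathcal A)=\inf_{\mathbb C_f}\ \sup_{r>r_n}\frac{\mathbb P(DIS(\{h\in\mathbb C_f: er(h)\le r\}))}{r}.$$

Equivalently, $\rho(\mathcal A)$ is the infimal mass of a set $R$, fixed before the sample is drawn, that contains *all* mistakes of $\mathcal A$ with probability at least $1-\delta$. The set may depend on $\mathcal D,f,n,\delta$. Clearly $\theta(\mathcal A)\le\rho(\mathcal A)/r_n$. A small coefficient alone says little, since a learner that ignores its data has $\theta\le1$. So we work mainly with $\rho$.

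The best achievable error rate is of order $d/n$ at constant confidence. We show that the best achievable region is much larger. For $\delta=1/10$, large $d$, and $n\ge2^{d/30}$, its worst-case mass satisfies

$$c\,\frac{2^{d/30}}{n}\ \le\ \sup_{\mathbb C}\ \inf_{\mathcal A}\ \sup_{\mathcal D,f}\ \rho(\mathcal A)\ \le\ O\left(\frac{d\,2^{d}}{n}\right).$$

The lower bound is the main result. It implies that, for some spaces, no learner has both error $\mathrm{poly}(d)/n$ and coefficient $\mathrm{poly}(d)$. If the learner knows $\mathcal D$, mass $O((d\ln n)^{3/2}/n)$ is always achievable at the same confidence.

We know of no earlier study of this question. The worst-case coefficient of the *whole* space is its star number (Hanneke and Yang, 2015), which can be infinite when $d=1$. Closure-type learners apply to spaces that embed in generalized intersection-closed spaces of small dimension, and Hanneke (2024) characterized these. Stable prediction (Dagan and Feldman, 2020) and approximate or pointwise replicability (Hopkins, Impagliazzo, and Ye, 2025) are achievable for all VC classes at cost polynomial in $d$. Those notions compare two runs, whereas $\rho$ concerns almost all runs at once. In this respect it resembles the "ambiguity" of Marx, Calmon, and Ustun (2020).

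## 2 A Small Region for Any Concept Space

Let $d^*$ be the VC dimension of the dual family of sets $\{h\in\mathbb C:h(x)=+1\}$, $x\in\mathcal X$. Assouad (1983) showed that $d^*<2^{d+1}$.

**Theorem 1.** *For every $\mathbb C$, $n$ and $\delta\in(0,1)$, there is a learner $\mathcal A$ such that, for all $\mathcal D$ and $f$,*

$$\rho(\mathcal A)=O\left(\frac{d\,(d^*+\ln(2/\delta))}{n}\right),\qquad\text{and hence}\qquad\theta(\mathcal A)=O(d+d^*).$$

*Proof.* Split the sample into $\ell$ blocks of size $n'=\lfloor n/\ell\rfloor$, where $\ell$ is a large constant times $d^*+\ln(2/\delta)$. (The claim is trivial if $n<\ell$.) Apply a fixed consistent rule to each block, obtaining i.i.d. classifiers $h_1,\dots,h_\ell\in\mathbb C$, and output their majority vote. Let

$$R=\{x:\Pr(h_1(x)\ne f(x))>1/4\}.$$

Suppose $n'\,\mathbb P(R)$ exceeds a large constant times $d$. With probability at least $15/16$, the first block has at least $n'\mathbb P(R)/2$ points in $R$. Given this, (1) for $\mathcal D(\cdot\mid R)$ shows that $h_1$ has conditional error at most $1/8$, with probability at least $15/16$. So its expected conditional error is at most $1/4$, contradicting the definition of $R$. Thus $\mathbb P(R)=O(d/n')$.

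Now use uniform convergence for the dual family (Talagrand, 1994). With probability at least $1-\delta$, for all $x$ simultaneously, the fraction of voters that err at $x$ differs from its mean by less than $1/4$. On this event the vote is correct everywhere outside $R$. ∎

The conditioning step is of the kind used by Hanneke (2009) and Simon (2015). The use of $d^*$ to limit the number of voters comes from Moran and Yehudayoff (2016). In their application, sample compression, the dependence on $d^*$ has since been removed (Cai et al., 2026), so one might expect a bound polynomial in $d$ here too.

## 3 The Exponential Dependence Is Necessary

**Theorem 2.** *For every sufficiently large $d$, there is a concept space of VC dimension at most $d$, on a finite instance space, with the following property. For every $n\ge1$, every $\delta\le1/5$ and every learner $\mathcal A$, there are $\mathcal D$ and $f$ with*

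$$\rho(\mathcal A)\ge\frac1{5000}\min\left\{1,\frac{2^{d/30}}{n}\right\}.$$

The proof constructs pairs of learning problems that share a labeled sample and a test point, but give the test point opposite labels. In both problems the sample is typical and so is the test point, although the two are strongly dependent. The difficulty is to extend each target beyond the support of its own distribution while keeping the VC dimension small.

Throughout, $m=\lfloor2^{d/30}\rfloor$, $k=d+1$ and $M=50(m^2+m+1)^2$.

### 3.1 The Instance Space

Call the elements of $[M]$ *names*. A *type* is an element of $T=[M]\times[M]^m$, that is, a name together with a *list* of $m$ names. A *move* is a tuple $e=(t_0,t_1,\dots,t_m)$ of types such that:

- the list of $t_0$ is the sequence of names of $t_1,\dots,t_m$;
- the name of $t_0$ and the $m(m+1)$ entries of $t_1,\dots,t_m$ are all distinct.

The types in a move are therefore distinct, and their lists are pairwise disjoint. Let $E$ be the set of moves. Let $E_t$ be the set of moves containing $t$, and $E'_t$ the set of those containing $t$ among $t_1,\dots,t_m$. Add one more type $*$, with no name or list, and put $E_*=\emptyset$. Give $*$ *rank* $0$, and give the types in $T$ the distinct ranks $1,\dots,|T|$.

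We use the following theorem, in which $\Gamma[\alpha]$ is the subgroup generated by $\alpha\subseteq E$.

**Theorem (Otto, 2012; see also Otto, 2018, Sections 3 and 5).** *For every finite set $E$ and every $N\ge2$, there is a finite group $\Gamma$, generated by the elements of $E$ as distinct nontrivial involutions, that has no coset cycle of length $\ell$ with $2\le\ell\le N$. A coset cycle is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z_\ell}$, with $g_i\in\Gamma$ and $\alpha_i\subseteq E$, such that for all $i$,*

$$g_{i+1}\in g_i\Gamma[\alpha_i],\qquad g_i\Gamma[\alpha_{i-1}\cap\alpha_i]\,\cap\, g_{i+1}\Gamma[\alpha_i\cap\alpha_{i+1}]=\emptyset.$$

Take such a group for $N=2^{k+2}k(|T|+1)^{|T|}$. It satisfies

$$\Gamma[\alpha]\cap\Gamma[\beta]=\Gamma[\alpha\cap\beta], \tag{2}$$

since an element $h$ of the left side but not the right would give the coset cycle $(1,\alpha),(h,\beta)$.

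The instance space $\mathcal X$ consists of the pairs $(t,g\Gamma[E_t])$ with $t\in T\cup\{*\}$ and $g\in\Gamma$. A point inherits the name, list and rank of its type. Points of type $*$ are called *apexes*. We write $x\to u$ if the name of $u$ occurs in the list of $x$. This never holds when $u$ is an apex.

The *chamber* $K_g$ is the set of points whose coset contains $g$. It has exactly one point of each type. Let $G$ be the graph on $\mathcal X$ in which distinct points are adjacent when they share a chamber. The points of a clique have distinct ranks.

Next we label the chambers. Assign a sign to each pair $(t,g\Gamma[E'_t])$ with $t\in T$. For the point $x\in K_g$ of type $t$, let $\chi_g(x)$ be this sign. If $e=(t_0,\dots,t_m)$ is a move, then $K_g$ and $K_{ge}$ share their points of types $t_0,\dots,t_m$, and $\chi_g$ and $\chi_{ge}$ agree on those of types $t_1,\dots,t_m$.

On the other hand, $e\notin\Gamma[E'_{t_0}]$ by (2). So independent uniform signs would make $\chi_g$ and $\chi_{ge}$ differ on the point of type $t_0$ with probability $1/2$. Fix signs for which they differ there for at least half of the pairs $(g,e)\in\Gamma\times E$.

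Call a clique *thin* if it has at most $m+1$ points, contains no apex, and its points have pairwise disjoint lists. For any point $u$, a thin clique contains at most one $x$ with $x\to u$.

**Lemma 1.**

*(a) Every clique of $G$ lies in a chamber, and $G$ has no induced cycle of length between $4$ and $N$.*

*(b) If $g\ne g'$, then $U=K_g\cap K_{g'}$ is thin. If moreover $x\in U$ has $\chi_g(x)\ne\chi_{g'}(x)$, then $x\to u$ for all $u\in U\setminus\{x\}$.*

*Proof.* Part (a) is a standard consequence of coset acyclicity. By (2), a nonempty intersection of cosets of $\Gamma[\alpha]$ and $\Gamma[\beta]$ is a coset of $\Gamma[\alpha\cap\beta]$. Suppose $(C_i)_{i\in\mathbb Z_\ell}$ are such cosets, with $3\le\ell\le N$, where consecutive ones meet but $C_{i-1}\cap C_i\cap C_{i+1}=\emptyset$ for all $i$. Choosing $g_i\in C_{i-1}\cap C_i$ gives a coset cycle, which is impossible.

This excludes the induced cycles. With $\ell=3$, it also shows that three pairwise intersecting cosets have a common element. The same follows for any number of cosets by induction, replacing two of them by their intersection.

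For (b), assume $U\neq\emptyset$, and let $\alpha$ be the set of moves containing the types of all points of $U$. By (2), $1\ne g^{-1}g'\in\Gamma[\alpha]$. So $\alpha$ is nonempty, and $U$ is thin. If the labels differ at a point $x$ of type $t$, then $g^{-1}g'\notin\Gamma[E'_t]$. Hence some move in $\alpha$ has $t$ as its entry $t_0$, and the other types of $U$ are among its entries $t_1,\dots,t_m$. ∎

### 3.2 The Concepts

Fix $g\in\Gamma$, and let $q$ be the apex of $K_g$. We extend $\chi_g$ to a concept $f_g$ on all of $\mathcal X$.

A point is *reached* if some path from $q$ to it has strictly increasing ranks. This includes $q$ itself, and no other apex. Put $\tau(q)=-1$. For a reached $x\ne q$, let $\tau(x)$ be the least rank of a reached neighbor of $x$, so that $\tau(x)<\mathrm{rank}(x)$. Define

$$J(x)=\{y:\ y\text{ is a reached neighbor of }x,\ \tau(y)<\tau(x)\}.$$

**Lemma 2.** *$J(x)$ is a clique.*

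*Proof.* Let $y,y'\in J(x)$ be distinct. Neither is $q$, since $q\in J(x)$ forces $\tau(x)=0$ and $J(x)=\{q\}$. Take increasing paths from $q$ to least-rank reached neighbors of $y$ and of $y'$. They contain at most $2|T|+2$ points, all reached and of rank less than $\tau(x)$. None of these points equals $x$ or is adjacent to it. If $y$ and $y'$ were not adjacent, a shortest path between them through these points would form, with $x$, an induced cycle of length between $4$ and $N$. ∎

Any reached neighbor of $x$ of rank $\tau(x)$ belongs to $J(x)$, so there is exactly one. Call it $\pi(x)$. By induction on $\tau$, declare a reached point $x\ne q$ to be *muted* if

$$x\to\pi(x)\quad\text{and}\quad x\to y\ \text{ for every muted }y\in J(x).$$

If $x\ne q$ is reached and not muted, set

$$f_g(x)=\chi_{g'}(x),\qquad\text{where }K_{g'}\text{ is any chamber containing }J(x)\cup\{x\}.$$

Such a chamber exists by Lemmas 1(a) and 2. Its choice does not matter by Lemma 1(b), because $x\not\to u$ for some $u\in J(x)$. At all other points set $f_g=-1$.

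Let $\mathbb C=\{f_g:g\in\Gamma\}$. Every $x\in K_g\setminus\{q\}$ has $J(x)=\{q\}$ and is not muted. Hence

$$f_g=\chi_g\quad\text{on }K_g\setminus\{q\}. \tag{3}$$

### 3.3 The VC Dimension

**Lemma 3.** *If $\mathbb C$ shatters a set of $k$ points, then $2^k\le(4k)^{24}m^{28}$.*

For large $d$ this inequality fails, since $k=d+1$ and $m^{28}\le2^{28d/30}$. So the VC dimension is at most $d$.

*Proof.* Let $Y$ be a shattered set of size $k$, and fix $2^k$ concepts that shatter it. The set $Y$ contains no apex, since all concepts label apexes $-1$.

*Step 1: passing to a chordal graph.* For each of these concepts $f_g$, let $V_g$ be the smallest set that contains the apex of $K_g$ and the reached points of $Y$, and is closed under $J$. Since $|J(x)|\le|T|$ and $\tau$ decreases under $J$, each point generates at most $(|T|+1)^{|T|}$ points. So the union $V$ of $Y$ and all these sets $V_g$ has at most $N$ points.

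Apply the definitions of Section 3.2 to the induced graph $G[V]$, using a superscript $V$. A point reached in $G[V]$ is reached in $G$, and has $\tau^V\ge\tau$. Every $x\in V_g$ is reached in $G[V]$ with $\tau^V(x)=\tau(x)$, because $V_g$ is closed under $\pi$. It follows that $J^V(x)=J(x)$ for $x\in V_g$. By induction on $\tau$, the muted points and the labels in $V_g$ are unchanged. Unreached points of $Y$ remain unreached. So the labels on $Y$ are unchanged, and from now on we work in $G[V]$ and drop the superscript.

By Lemma 1(a), $G[V]$ is chordal. It therefore has a *clique tree* (Gavril, 1974): a tree whose nodes, called bags, are the maximal cliques, such that the bags containing any given point form a subtree. Each bag $b$ is the intersection of $V$ with a chamber. Fix such a chamber and write $\chi_b$ for its labeling. Distinct bags come from distinct chambers, so their intersections are thin. The same tree serves for all $2^k$ concepts.

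*Step 2: one concept on one bag.* Fix one of the concepts $f_g$. Its apex $q$ lies in exactly one bag, which we take as the root. Let $S_b$ be the intersection of $b$ with its parent, and let $S_b=\{q\}$ for the root. Thus, for $x\ne q$, we have $x\in b\setminus S_b$ exactly when $b$ is the highest bag containing $x$.

Let $v_b$ be the reached point of least rank in $b$, and let $\mu(b)$ be its rank. (If there is none, $\mu(b)=\infty$.) Every path from $q$ to a point in or below $b$ meets $S_b$. Hence $v_b\in S_b$, and no reached point in or below $b$ has rank less than $\mu(b)$. In particular, $\mu$ is nondecreasing down the tree. As $b$ is a clique, its reached points are exactly those of rank at least $\mu(b)$.

Let $x\in b\setminus S_b$ be reached. All its neighbors lie in or below $b$, so $\tau(x)=\mu(b)$ and $\pi(x)=v_b$. Applying this to each reached $y\ne q$ whose highest bag is $b$ or below $b$ gives $\tau(y)\ge\mu(b)$. Consequently

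$$J(x)=\{y\in b:\ y\text{ is reached},\ \tau(y)<\mu(b)\}\subseteq S_b.$$

Write $L_b$ for the set of muted $y\in b$ with $\tau(y)<\mu(b)$. We obtain the following rule.

> **(R)** A point $x\in b\setminus S_b$ is reached iff its rank exceeds $\mu(b)$. If reached, it is muted iff $x\to u$ for all $u\in\{v_b\}\cup L_b$. Its label is $\chi_b(x)$ if it is reached and not muted, and $-1$ otherwise.

The points of $S_b$ can violate this description, but only a few do. Let $b$ be a non-root bag.

**(i)** *$S_b$ has at most two muted points.* Two muted points with equal $\tau$ would both list the name of the type of rank $\tau$, contradicting thinness. If three muted points had $\tau(x)<\tau(x')<\tau(x'')$, then $x\in J(x')\cap J(x'')$. So $x'\to x$ and $x''\to x$, again contradicting thinness.

**(ii)** *$S_b$ has at most two reached, unmuted points $x$ with $f_g(x)\ne\chi_b(x)$.* By (R), such an $x$ gets its label from its highest bag. So on the way down from there to $b$, there is a bag $b_x$ whose labeling differs at $x$ from that of its parent. By Lemma 1(b), $x\to u$ for all other $u\in S_{b_x}$. Given three such points $x,x',x''$, suppose $b_x$ is highest. Then $x$ belongs to both $S_{b_{x'}}$ and $S_{b_{x''}}$. So $x'\to x$ and $x''\to x$, contradicting the thinness of $S_b$.

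The *record* of $b$ consists of four subsets of $b$, namely the reached points, $\{v_b\}$, the muted points and $L_b$, together with the labels $f_g|_b$. Fix an apex-free set $Z\subseteq b$ with $|Z|<z$. As the concept varies, the restriction of the record to $Z$ takes at most

$$2z^{11}m^3 \tag{4}$$

values, by the following count.

- The reached points are given by a rank threshold: at most $z$ choices.
- Either $v_b\notin Z$, or it is the lowest reached point of $Z$: $2$ choices.
- By (i), $L_b\cap Z$ has at most two points: at most $z^2$ choices.
- For any $u$, the set $\{x\in Z:x\to u\}$ takes at most $m|Z|+1\le mz$ values, since only $m|Z|$ names can be listed in $Z$. As $|\{v_b\}\cup L_b|\le3$, the set of reached $x\in Z$ with $x\to u$ for all $u\in\{v_b\}\cup L_b$ has at most $(mz)^3$ choices.
- That set agrees with the muted set outside $S_b$, by (R). Inside $S_b$ it has at most one point, and the muted set has at most two. This leaves at most $z^3$ choices for the muted set.
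- By (R) and (ii), the labels are now determined except at two points or fewer: at most $z^2$ choices.

*Step 3: records propagate.* Let $b'$ be a child of $b$. We claim that the record of $b$, restricted to $S_{b'}$, determines the labels of all points whose highest bag is $b'$ or below $b'$.

If $S_{b'}$ has no reached point, all these labels are $-1$. Otherwise $v_{b'}$ is its lowest reached point. If $v_b\in S_{b'}$, then $\mu(b')=\mu(b)$, and $L_{b'}=L_b\cap S_{b'}$. If $v_b\notin S_{b'}$, then $\mu(b')>\mu(b)\ge\tau(y)$ for all reached $y\in b$, so $L_{b'}$ consists of all muted points of $S_{b'}$. In both cases (R) supplies the rest of the record of $b'$. The claim follows by continuing down the tree.

*Step 4: counting.* For each $y\in Y$, choose a bag containing it. Let $\mathcal T$ be the subtree spanned by the chosen bags. Let $B$ consist of the chosen bags and the nodes of degree at least three in $\mathcal T$, so $|B|\le2k$. For $b\in B$, let $Z_b$ be the union of $Y\cap b$ and the intersections of $b$ with its at most $k$ neighbors in $\mathcal T$. This set is apex-free, and $|Z_b|\le k(m+2)<z:=4km$. None of these choices depends on the concept.

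Given a concept, and hence a root, call $b\in B$ *leading* if it has no proper ancestor in $B$. Each component of the clique tree with $B$ removed is adjacent to at most two bags of $B$. So there are one or two leading bags.

The leading bags determine which bags of $B$ descend from each. If there is one leading bag, all do. If there are two, the parent of each is its neighbor in the direction of the other. By Step 3, the labeling of $Y$ is therefore determined by the leading bags $b$ and their records restricted to $Z_b$. By (4), the number of labelings is at most

$$(2k)^2\,\big(2(4km)^{11}m^3\big)^2=(4k)^{24}m^{28}.\qquad∎$$

### 3.4 Proof of Theorem 2

Let $\gamma=\min\{1,m/(100n)\}$, and fix one apex $x_*$. The distribution $\mathcal D_g$ puts mass $1-\gamma$ on $x_*$ and spreads mass $\gamma$ uniformly over the non-apex points of $K_g$. Suppose that $\rho(\mathcal A)<\gamma/25$ for every problem $(\mathcal D_g,f_g)$. For each $g$, choose a set $R_g$ with $\mathcal D_g(R_g)<\gamma/25$ that contains all mistakes with probability at least $4/5$.

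Draw the following independently: a uniform $g\in\Gamma$, uniform types $t_1,t_2,\ldots\in T$, and a uniform name $a$. Let $t_0$ be the type with name $a$ whose list is the sequence of names of $t_1,\dots,t_m$. Then $t_0$ is also uniform on $T$.

By the choice of $M$, the tuple $e=(t_0,\dots,t_m)$ is a move with probability at least $0.99$. Given that it is, it is uniform on $E$. Put $g'=ge$ if $e$ is a move, and $g'=g$ otherwise. For fixed $e$ this is a bijection of $\Gamma$, so $g'$ is uniform and independent of all the types.

Mark each of the $n$ sample positions independently with probability $\gamma$. In the sample for $g$, the $j$th marked position holds the point of $K_g$ of type $t_j$, the unmarked positions hold $x_*$, and the labels are given by $f_g$. Form the sample for $g'$ in the same way, with the same marks and types. Each is a correctly distributed sample for its own problem. Run $\mathcal A$ on both, with the same internal randomness.

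Let $x\in K_g$ and $x'\in K_{g'}$ be the points of type $t_0$. Given $g$, the point $x$ is uniform on the non-apex points of $K_g$, so $\Pr(x\in R_g)<1/25$. The first run can err at $x$ only if $x\in R_g$ or its mistakes are not contained in $R_g$. This has probability less than $1/25+1/5=0.24$, whatever the dependence between $x$ and the sample. The same bound holds for the second run at $x'$.

By Markov's inequality, more than $m$ positions are marked with probability at most $0.01$. So with probability at least $0.99/2-0.01=0.485$, all of the following hold: $e$ is a move, $\chi_g(x)\ne\chi_{g'}(x')$, and at most $m$ positions are marked. On this event the two labeled samples are identical and $x=x'$, but $f_g(x)\ne f_{g'}(x)$ by (3). One of the two runs must then err at its test point. This gives $0.485<2\cdot0.24$, a contradiction.

Hence $\rho(\mathcal A)\ge\gamma/25$ for some $g$, and the theorem follows from $m\ge2^{d/30}/2$. ∎

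We can now return to the coefficient itself.

**Corollary 1.** *Let $\mathbb C$ be as in Theorem 2, and let $\delta=1/10$, $n\ge2^{d/30}$ and $\varepsilon>r_n$. Suppose that, for all $\mathcal D$ and $f$, the learner $\mathcal A$ has error at most $\varepsilon$ with probability at least $9/10$. Then for some $\mathcal D$ and $f$,*

$$\theta(\mathcal A)\ge\frac{2^{d/30}}{5000\,n\varepsilon}.$$

*In particular, every learner that outputs a consistent member of $\mathbb C$ has $\theta(\mathcal A)\ge c\,2^{d/30}/d^2$ for some $n,\mathcal D,f$.*

*Proof.* Intersecting an envelope for $\delta=1/10$ with $\{h:er(h)\le\varepsilon\}$ gives an envelope for $\delta=1/5$. Its region of disagreement has mass at most $\varepsilon$ times the coefficient of the original envelope. Now apply Theorem 2. For the last claim, take $n=\lceil2^{d/30}\rceil$, where (1) allows $\varepsilon=O(d^2/n)$. ∎

The constants in the exponents of Theorems 1 and 2 do not match. We also do not know whether the linear dependence on $d^*$ in Theorem 1 is optimal.

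## 4 Specializing to a Known Distribution

In the construction above, the learner does not know which chamber supports $\mathcal D$. Some such ignorance is essential, as the next result shows.

**Theorem 3.** *Let $\delta=1/10$ and $n\ge2$.*

*(a) For every $\mathbb C$ and $\mathcal D$, there is a learner, depending on $\mathcal D$, with $\rho(\mathcal A)=O((d\ln n)^{3/2}/n)$ for all $f$.*

*(b) Consider homogeneous linear separators in $d\ge3$ dimensions, under the uniform distribution on the unit sphere. Suppose a learner has regions $R_w$ of mass at most $\rho$, depending measurably on the target normal $w$, that contain all its mistakes with probability at least $9/10$. Then $\rho\ge c\min\{1,d^{3/2}/n\}$.*

The exponent $3/2$ also arises in replicable learning (Larsen et al., 2026; Zhang, 2026), and both proofs follow ideas used there. In particular, the estimator in (a) is Zhang's control variate.

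*Proof.* (a) Put $L=d\ln n$ and $n'=\lfloor n/2\rfloor$. Fix a $(1/n)$-cover $H$ of $\mathbb C$ under $\mathcal D$ with $\ln|H|=O(L)$ (Haussler, 1995). Let $\hat h\in\mathbb C$ be consistent with the first $n'$ examples. By (1), for a suitable $r=O(L/n)$ with $r\ge1/n'$, we have $er(\hat h)\le r$ with probability at least $19/20$. Condition on such an $\hat h$. From the next $n'$ examples, compute for each $h\in H$

$$\hat e(h)=\mathbb P(h\ne\hat h)+\frac1{n'}\sum_i\Big(\mathbf 1[h(x_i)\ne f(x_i)]-\mathbf 1[h(x_i)\ne\hat h(x_i)]\Big).$$

Output the majority vote of $H$ with weights $e^{-\eta\hat e(h)}$, where $\eta=\sqrt{n'/r}/200$.

Let $\nu$ be the distribution on $H$ proportional to $e^{-\eta\,er(h)}$. Let $R$ be the set of points at which the erring classifiers have $\nu$-mass more than $1/4$. The Gibbs variational principle gives $\mathbb E_{h\sim\nu}\,er(h)\le1/n+\ln|H|/\eta$. So $\mathbb P(R)=O(L^{3/2}/n)$ by Markov's inequality.

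The estimate $\hat e(h)$ is unbiased, and its summands vanish wherever $\hat h$ is correct. So $\xi_h=\eta(\hat e(h)-er(h))$ is a sum of independent centered terms, each at most $1/100$ in absolute value, with total variance at most $200^{-2}$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and $\mathbb Ee^{-\xi_h}\ge1$, we get

$$\mathbb E(e^{-\xi_h}-1)^2\le \mathbb Ee^{-2\xi_h}-1\le e^{10^{-4}}-1\le80^{-2}.$$

With probability at least $19/20$, therefore, $\sum_h\nu(h)|e^{-\xi_h}-1|\le1/4$. The voting weights are proportional to $\nu(h)e^{-\xi_h}$. On this scale, outside $R$, the correct label wins by at least $3/4-1/4-1/4>0$.

(b) A learner may ignore examples, so assume $n\ge d$. Draw $w$ uniformly and draw a sample labeled by $w$. Then draw $w'$ independently from the posterior of $w$ given that sample. The construction is rotation invariant and symmetric in $w,w'$.

The sample divides the sphere of normals into at most $2(en/(d-1))^{d-1}$ cells, and $w'$ is uniform on the cell of $w$. A cap of angular radius $\phi$ has mass at most $\phi^{d-1}/2$. Summing over cells,

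$$\Pr(\angle(w,w')<\phi)\le\left(\frac{en\phi}{d-1}\right)^{d-1}\le\frac1{16}\qquad\text{for }\phi=\frac{d-1}{4en}.$$

The band $\{x:|w\cdot x|\le\sin(\phi/2)\}$ has mass $\beta\ge c\min\{1,d^{3/2}/n\}$. Independently draw $t$ from the law of $w\cdot X$ for $X$ uniform in this band, which does not depend on $w$.

If $\angle(w,w')\ge\phi$, let $x=x'$ be uniform among the unit vectors with $w\cdot x=t$ and $w'\cdot x=-t$. Such vectors exist almost surely. Otherwise, draw unit vectors $x$ and $x'$ uniformly subject to $w\cdot x=t$ and $w'\cdot x'=-t$, respectively. By rotation invariance, $x$ given $w$ is uniform in the band of $w$, and likewise for $x'$ and $w'$.

With probability at least $15/16$, the two targets share the sample and the test point but label the test point oppositely. As in Section 3.4, this gives $15/16\le2(1/10+\rho/\beta)$. Hence $\rho\ge\beta/3$. ∎

For this last example, Hanneke (2009) used the bound $\pi\sqrt d$ on the coefficient of the whole space. Part (b) says that, for $n\ge d^{3/2}$, the region of any learner must likewise exceed the optimal error rate $d/n$ by a factor of order $\sqrt d$.
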